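\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}

\title{The minimal extinction time of the 1D Schr\"odinger equation under linear time-invariant passive boundary control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast the Schr\"odinger equation on $(0,1)$, with a Dirichlet wall at $0$, can be brought to zero and kept there by a linear, time-invariant, passive device placed at $1$. The minimal time that works for all $L^2$ data is $1/\pi$, and exactly one evolution attains it. If and only if $T>1/\pi$, extinction in time $T$ can be combined with the $L^4$ and Gevrey regularity of the flatness-based control of Martin, Rosier and Rouchon. As applications, we compute the minimal time needed to absorb the energy of a unit beam hinged at one end: it is $1/\pi$ if the device applies a force and a moment at the other end, and $4/\pi$ if the slope there is locked. For a ball of radius $R$ in $\R^3$ with its whole boundary open, the minimal time is $R^2/\pi$.
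\end{abstract}

\noindent\emph{Keywords:} Schr\"odinger equation, beam equation, boundary control, passivity, minimal time, flatness.

\section{Introduction}

Boundary controllability of the Schr\"odinger equation in arbitrarily short time was obtained from observability inequalities by \citet{Lebeau} and \citet{Mach}, and from direct constructions by \citet{Rosier} and \citet{LT}. On the interval $(0,1)$, \citet{MRR14,MRR18} gave, for each $L^2$ state, an explicit null control which lies in $L^4$ and is Gevrey of any prescribed order $s\in(1,2)$ for $t>0$. It has two stages. In the first, the interval is opened onto a half-line and the wave is left to escape. This requires no energy and no knowledge of the state, since one passive boundary condition serves for all data. It smooths the state but never empties the interval. The second stage, based on flatness, is an open-loop control computed from the data.

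For strings, a passive termination can produce extinction in finite time; see \citet{Majda} and \citet{APR}. For the Schr\"odinger equation, the boundary damping of \citet{MZ} and the backstepping feedback of \citet{KGS} give exponential decay. Passive absorbers also serve as models of detectors in quantum mechanics \citep{Allcock,Tumulka}. Their speed is limited by time--energy uncertainty relations, such as those of \citet{MT} and \citet{KRSW}.

In this paper we ask whether the second stage of Martin, Rosier and Rouchon can be removed, by replacing the half-line with another linear, time-invariant, passive device. We find a sharp threshold. Some such device makes every solution vanish for all $t\ge T$ if and only if $T\ge1/\pi$. At $T=1/\pi$ the resulting evolution is unique, and it does not smooth the state. For every $T>1/\pi$ we construct a device whose solutions have all the regularity of the two-stage construction. Their norm never exceeds its initial value. If the state only has to vanish at the single instant $T$, we show that $T\ge\sqrt3/(2\pi)$ is still necessary; for this weaker problem we do not close the gap with $1/\pi$. To our knowledge the minimal times found here, for the interval, the beam and the ball, were not known.

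Several ingredients are borrowed. The closest precursor of our lower bound is \citet{KRSW}, who bound the mean absorption time by using a dilation and states that do not overlap the detector. We combine this idea with an extremal problem of \citet{Bohman}. The Mandelstam--Tamm inequality, applied to the same test state, gives only $1/(2\pi)$. The optimal device is a translation model in the spirit of \citet{LP}. It exploits the classical orthogonality of the exponentials $e^{-i\lambda_nt}$ over a revival period, recently used for actuator design by \citet{TZ}. Regularity is obtained by averaging this device over dilations, which makes the flat output Gevrey.

Section 2 treats the Schr\"odinger equation on the interval. Proposition \ref{prop:lower} contains the lower bounds, Proposition \ref{prop:lattice} the optimal device, and Theorem \ref{thm:main} the main result. The beam is studied in Section 3 (Theorem \ref{thm:beam}) and the ball in Section 4 (Theorem \ref{thm:ball}). In Section 5 we write the optimal device as a boundary condition.

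We now fix the terminology. Let $S$ be a symmetric operator in a complex Hilbert space $X$. A \emph{reservoir} for $S$ is a triple $(\cH,H,J)$, where $H$ is self-adjoint in a Hilbert space $\cH$ and $J:X\to\cH$ is a linear isometry with
\[
J D(S)\subset D(H),\qquad HJf=JSf\quad\text{for } f\in D(S).
\]
The orthogonal complement of $JX$ is the state space of the device, which is initially at rest. The \emph{evolution} of the reservoir is
\[
Z(t)=J^*e^{-itH}J .
\]
We have $Z(-t)=Z(t)^*$. The function $\theta(t)=Z(t)\theta_0$ is continuous, equals $\theta_0$ at $t=0$, and satisfies
\begin{equation}\label{weak}
\|\theta(t)\|\le\|\theta_0\|,\qquad
i\frac{d}{dt}\langle\theta(t),f\rangle=\langle\theta(t),Sf\rangle\quad\text{for } f\in D(S).
\end{equation}
The reservoir \emph{absorbs in time $T$} if $Z(t)=0$ for all $t\ge T$. We write $T_*(S)\in[0,\infty]$ for the infimum of such $T$ over all reservoirs.

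Two facts follow directly from the definition. A reservoir for $S$ is also one for the closure of $S$. If $V:X'\to X$ is an isometry with $VD(S')\subset D(S)$ and $SV=VS'$ on $D(S')$, then $(\cH,H,JV)$ is a reservoir for $S'$, with evolution $V^*Z(t)V$; we call it the \emph{restricted} reservoir.

A smooth function $y(t)$ on a compact interval is \emph{Gevrey of order $s$} if $|y^{(p)}|\le C^{p+1}p!^s$ for some $C$ and all $p$. A smooth function $\theta(t,x)$ on a compact rectangle is \emph{Gevrey of order $(s,s')$} if $|\partial_t^p\partial_x^q\theta|\le C^{p+q+1}p!^sq!^{s'}$.

\section{Passive control of the Schr\"odinger equation}

The system under study is
\begin{equation}\label{schro}
i\theta_t+\theta_{xx}=0\quad(0<x<1),\qquad \theta(t,0)=0,\quad \theta(t,1)=u(t),\quad \theta(0,\cdot)=\theta_0 .
\end{equation}
Take $X=L^2(0,1)$ and
\begin{equation}\label{S}
Sf=-f'',\qquad D(S)=\{f\in H^2(0,1):\ f(0)=f(1)=f'(1)=0\}.
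\end{equation}
Then \eqref{weak} expresses the equation and the condition at $x=0$, and leaves the behaviour at $x=1$ to the reservoir. The first stage of \citet{MRR14} is the reservoir given by the Dirichlet Laplacian on $(0,\infty)$, with $J$ the extension by zero.

Reservoirs account for all linear, causal, time-invariant, passive boundary conditions. Indeed, set
\[
\Theta(z,\cdot)=\int_0^\infty e^{izt}\theta(t,\cdot)\,dt,\qquad \operatorname{Im}z>0 .
\]
By the Krein--Naimark--Shtraus description of generalized resolvents \citep[see][]{DM}, the evolutions of reservoirs for \eqref{S} are exactly those defined by
\begin{equation}\label{bc}
\Theta_x(z,1)=m(z)\,\Theta(z,1),
\end{equation}
where $m$ is holomorphic with $\operatorname{Im}m\ge0$ in the upper half-plane, or $m\equiv\infty$. The half-line corresponds to $m(z)=i\sqrt z$. This description is not needed in the proofs.

We begin with the obstruction. A state that does not touch the device, and whose energy has a small spread, cannot be absorbed quickly.

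\begin{prop}\label{prop:lower}
Let $S$ be any symmetric operator. Let $f\in D(S)$ be a unit vector, let $\lambda\in\R$, and assume $\sigma=\|(S-\lambda)f\|>0$. For every reservoir and every $T>0$ the following hold.
\begin{enumerate}
\item[(i)] If $\delta=1-\sigma T/\pi>0$, then $\sup_{m\ge1}\|Z(mT)\|\ge\delta^2/8$. In particular $T_*(S)\ge\pi/\sigma$.
\item[(ii)] If $Z(T)=0$, then $\sigma T\ge\sqrt3\,\pi/2$.
\item[(iii)] The spectral measure $\mu$ of $H-\lambda$ at the vector $Jf$ is the same for all reservoirs that absorb in time $\pi/\sigma$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $g=(S-\lambda)f$, so that $Jg=(H-\lambda)Jf$. Then $\mu$ is a probability measure with $\int\xi^2d\mu=\sigma^2$. For $j=0,1,2$, the integral $\int\xi^je^{-it\xi}d\mu$ equals $e^{it\lambda}$ times $\langle Z(t)f,f\rangle$, $\langle Z(t)g,f\rangle$, $\langle Z(t)g,g\rangle$ respectively. Hence
\begin{equation}\label{mom}
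\Big|\int\xi^je^{\pm it\xi}\,d\mu(\xi)\Big|\le\sigma^j\|Z(t)\|,\qquad j=0,1,2 .
\end{equation}

(i) Put $b=\delta\pi/(2T)$ and $\alpha=\pi/T-b$, so that $\sigma=\alpha-b$. Let $\Phi$ be the $2\pi/T$-periodic function given on $[0,2\pi/T]$ by
\[
\Phi(\xi)=\frac4\delta\Big(1-\frac{|\xi-\pi/T|}{b}\Big)_+ .
\]
Its Fourier series is $\sum_m(-1)^mc_me^{imT\xi}$, with $c_0=1$ and $c_m=\big(\frac{\sin(mTb/2)}{mTb/2}\big)^2\ge0$. Evaluating at $\pi/T$ gives $\sum c_m=4/\delta$. Let $\varepsilon=\sup_{m\ge1}\|Z(mT)\|$. Since $\Phi\ge0$ vanishes on $[-\alpha,\alpha]$, \eqref{mom} gives
\[
0\le\int(\xi^2-\alpha^2)\Phi\,d\mu\le\sigma^2-\alpha^2+\frac{4\varepsilon}{\delta}(\sigma^2+\alpha^2).
\]
Therefore
\[
\frac{4\varepsilon}\delta\ge\frac{\alpha^2-\sigma^2}{\alpha^2+\sigma^2}\ge\frac{\alpha-\sigma}{\alpha}\ge\frac\delta2 .
\]

(ii) We claim that the even function
\[
\Psi(x)=x^2-\frac{3\pi^2}4+\pi x\sin x+\Big(\frac{5\pi}2-\frac{2x^2}\pi\Big)\cos x
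\]
is nonnegative. Granting this, \eqref{mom} with $Z(T)=0$ gives
\[
0\le\int\Psi(T\xi)\,d\mu=\sigma^2T^2-\frac{3\pi^2}{4}.
\]

To prove the claim, note that $\Psi(0)=\pi(10-3\pi)/4>0$. For $x\ge3\pi$,
\[
\Psi(x)\ge\Psi(0)+x\big((1-2/\pi)x-\pi\big)>0 .
\]
Both $\Psi$ and $\Psi'$ vanish at $\pi/2$ and at $3\pi/2$. Moreover
\[
\Psi'''(x)=\Big(\frac{12}\pi-\frac\pi2-\frac{2x^2}\pi\Big)\sin x+\Big(\frac{12}\pi-\pi\Big)x\cos x .
\]
As $\pi^2<12$, the quotient $\Psi'''(x)/(x\sin x)$ has a negative derivative on each interval $(j\pi,(j+1)\pi)$. Also $\Psi'''$ has a simple zero at $0$ and does not vanish at $\pm\pi,\pm2\pi$. Counting multiplicities, $\Psi'''$ thus has at most $7$ zeros in $(-3\pi,3\pi)$. By Rolle's theorem $\Psi$ has at most $10$ zeros there, hence at most $5$ in $(0,3\pi)$. The number of zeros in $(0,3\pi)$ is even, because $\Psi(0)$ and $\Psi(3\pi)$ are positive. So the only ones are the double zeros $\pi/2$ and $3\pi/2$, and $\Psi\ge0$.

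(iii) This is the equality case of Bohman's problem. Let $T=\pi/\sigma$. By \eqref{mom}, the function $c(t)=\int e^{-it\xi}d\mu$ is supported in $[-T,T]$. By the theorem of \citet{BK}, a continuous positive definite function with this support can be written
\[
c(t)=\int\gamma(r+t)\overline{\gamma(r)}\,dr,
\]
with $\gamma\in L^2(\R)$ supported in $[0,T]$. Plancherel's formula gives $\|\gamma\|=1$, $\gamma\in H^1(\R)$ and $\|\gamma'\|=\sigma=\pi/T$. Thus $\gamma\in H^1_0(0,T)$ realizes equality in Wirtinger's inequality. It is a unimodular multiple of $\sqrt{2/T}\sin(\pi r/T)$, which determines $c$ and $\mu$.
\end{proof}

The bound in (i) is attained when the modes are equally coupled to the device, their frequencies lie in an arithmetic progression, and two of them are neighbours in it.

\begin{prop}\label{prop:lattice}
Let $T_0>0$ and let $(e_n)_{n\ge0}$ be an orthonormal basis of $X$. Let the $\lambda_n$ be distinct real numbers in $\lambda_0+(2\pi/T_0)\mathbb Z$, with $\lambda_1=\lambda_0+2\pi/T_0$. Define
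\[
S\sum a_ne_n=\sum\lambda_na_ne_n,\qquad
D(S)=\Big\{\sum a_ne_n:\ \sum\lambda_n^2|a_n|^2<\infty,\ \ \sum a_n=0\Big\}.
\]
Then $T_*(S)=T_0$. There is a reservoir that absorbs in time $T_0$, and all such reservoirs have the same evolution.
\end{prop}

\begin{proof}
The vector $f=(e_0-e_1)/\sqrt2$ belongs to $D(S)$. With $\lambda=(\lambda_0+\lambda_1)/2$ it gives $\sigma=\pi/T_0$ in Proposition \ref{prop:lower}. Hence $T_*(S)\ge T_0$.

Next take $\cH=L^2(\R)$ and $H=i\,d/dr$, so that $e^{-itH}g=g(\cdot+t)$. Set
\begin{equation}\label{J}
(Je_n)(r)=T_0^{-1/2}e^{-i\lambda_nr}\,\mathbf 1_{(0,T_0)}(r).
\end{equation}
These functions are orthonormal, so $J$ is an isometry. If $v=\sum a_ne_n\in D(S)$, the series for $Jv$ converges in $H^1(0,T_0)$. Its values at $0$ and $T_0$ are multiples of $\sum a_n=0$. Hence $Jv\in H^1(\R)$ and $HJv=JSv$. This reservoir absorbs in time $T_0$, because the elements of $JX$ are supported in $[0,T_0]$.

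Finally, consider any reservoir that absorbs in time $T_0$. By the spectral theorem we may assume that $H$ is the multiplication by a real function $\omega$ on an $L^2$ space. Since $e_0-e_n\in D(S)$,
\[
(\omega-\lambda_n)Je_n=(\omega-\lambda_0)Je_0\qquad\text{a.e., for all } n .
\]
The spectral measure of $Je_n$ has a compactly supported Fourier transform, so it has no atom. All the $Je_n$ therefore vanish a.e.\ on the set where $\omega\in\{\lambda_0,\lambda_1,\dots\}$. Outside this set,
\[
Je_n=Q_n(\omega)\,Jf,\qquad
Q_n(\omega)=\frac{\sqrt2\,(\omega-\lambda_0)(\omega-\lambda_1)}{(\lambda_0-\lambda_1)(\omega-\lambda_n)} .
\]
So $\langle Z(t)e_n,e_m\rangle=\int e^{-it\omega}Q_n(\omega)Q_m(\omega)|Jf|^2$ depends only on the spectral measure of $Jf$. That measure is determined by Proposition \ref{prop:lower}(iii).
\end{proof}

We can now state the main result.

\begin{thm}\label{thm:main}
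Let $S$ be the operator \eqref{S}.
\begin{enumerate}
\item[(a)] There is a reservoir that absorbs in time $1/\pi$, and all such reservoirs have the same evolution $Z_*$.
\item[(b)] If $0<T<1/\pi$, every reservoir satisfies $\sup_{t\ge T}\|Z(t)\|\ge(1-\pi T)^2/8$. If $0<T<\sqrt3/(2\pi)$, every reservoir satisfies $Z(T)\ne0$.
\item[(c)] Let $T>1/\pi$ and $s\in(1,2)$. There is a reservoir that absorbs in time $T$ and has the following properties for every $\theta_0\in L^2(0,1)$. The function $\theta(t)=Z(t)\theta_0$ is Gevrey of order $(s,s/2)$ on $[\varepsilon,T]\times[0,1]$ for all $\varepsilon\in(0,T)$. It solves \eqref{schro} with a control $u$ that is Gevrey of order $s$ on each $[\varepsilon,T]$ and satisfies
\[
\|u\|_{L^4(0,T)}\le C(T,s)\,\|\theta_0\|_{L^2(0,1)} .
\]
\item[(d)] Statement (c) fails for $T=1/\pi$: for some $\theta_0$, the function $Z_*(t)\theta_0$ is not in $C^2((0,1/\pi]\times[0,1])$.
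\end{enumerate}
\end{thm}

\begin{proof}
We first apply the two propositions in the basis of Neumann modes. We then describe the optimal reservoir by a spectral density, and average that density over dilations to gain regularity.

\medskip\noindent{\sc Step 1. The threshold.}
For $n\ge0$ let
\[
k_n=(n+\tfrac12)\pi,\qquad e_n(x)=\sqrt2\cos\big(k_n(1-x)\big),\qquad
\lambda_n=k_n^2=\frac{\pi^2}4+2\pi^2\,\frac{n(n+1)}2 .
\]
The $e_n$ form an orthonormal eigenbasis of $-d^2/dx^2$ with the conditions $f(0)=f'(1)=0$, and $e_n(1)=\sqrt2$ for all $n$. Thus $S$ has the form required in Proposition \ref{prop:lattice}, with $2\pi/T_0=2\pi^2$, that is $T_0=1/\pi$. This proves (a). Part (b) is Proposition \ref{prop:lower} with $f=(e_0-e_1)/\sqrt2$ and $\sigma=\pi^2$.

For (d), let $\theta(t)=Z_*(t)e_0$. By \eqref{J},
\[
\langle\theta(t),e_0\rangle=(1-\pi t)e^{-i\lambda_0t},\qquad 0\le t\le1/\pi .
\]
If $\theta$ were $C^2$ up to $t=1/\pi$, we would have $\theta_t=i\theta_{xx}=0$ at that time. This contradicts the formula.

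\medskip\noindent{\sc Step 2. Averaging over dilations.}
For $\omega\in\R$ and $f\in L^2(0,1)$ put
\[
\psi(x,\omega)=\frac{\sin(x\sqrt\omega)}{\sqrt\omega}=\sum_{j\ge0}\frac{x^{2j+1}(-\omega)^j}{(2j+1)!},\qquad
\cF f(\omega)=\int_0^1f(x)\psi(x,\omega)\,dx .
\]
Two integrations by parts give $\cF Sf=\omega\,\cF f$ for $f\in D(S)$, and
\begin{equation}\label{Fe}
\cF e_n(\omega)=\frac{\sqrt2\cos\sqrt\omega}{\lambda_n-\omega}.
\end{equation}
For $J$ as in \eqref{J} and $\omega\notin\{\lambda_0,\lambda_1,\dots\}$ we have
\[
\frac1{\sqrt{2\pi}}\int(Jf)(r)e^{i\omega r}dr=\frac{i\big(e^{i(\omega-\lambda_0)/\pi}-1\big)}{2\cos\sqrt\omega}\,\cF f(\omega).
\]
This follows from \eqref{Fe} when $f=e_n$, and both sides are continuous in $f$. By Plancherel's formula,
\begin{equation}\label{rhostar}
\langle Z_*(t)f,g\rangle=\int_\R e^{-it\omega}\,\cF f\,\overline{\cF g}\,\rho_*\,d\omega,\qquad
\rho_*(\omega)=\frac{\sin^2\big(\frac\omega{2\pi}-\frac\pi8\big)}{\cos^2\sqrt\omega}.
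\end{equation}
The singularities of $\rho_*$ at the $\lambda_n$ are removable.

For $a\ge1$ let $f_a(x)=a^{1/4}f(\sqrt a\,x)$, where $f$ is extended by zero. The map $f\mapsto f_a$ is an isometry of $L^2(0,1)$ into itself, and $\cF f_a(a\omega)=a^{-3/4}\cF f(\omega)$. Hence
\begin{equation}\label{scaled}
\int_\R e^{-it\omega}\,\cF f\,\overline{\cF g}\,\rho_*(a\omega)\,d\omega=\sqrt a\,\langle Z_*(t/a)f_a,g_a\rangle .
\end{equation}
The right side equals $\sqrt a\,\langle f,g\rangle$ at $t=0$, and vanishes for $t\ge a/\pi$.

Since $s>1$ and $\pi T>1$, there is a function $w\ge0$, Gevrey of order $s$ and compactly supported in $(1,\pi T)$, with $\int\sqrt a\,w(a)\,da=1$. Define
\[
\rho(\omega)=\int\rho_*(a\omega)\,w(a)\,da .
\]
Integrating \eqref{scaled} against $w$ shows that $\cF$ is an isometry into $L^2(\R,\rho\,d\omega)$. Together with the multiplication by $\omega$, it defines a reservoir, whose evolution is given by
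\begin{equation}\label{Z}
\langle Z(t)f,g\rangle=\int_\R e^{-it\omega}\,\cF f\,\overline{\cF g}\,\rho\,d\omega .
\end{equation}
The same integration shows that this reservoir absorbs in time $T$.

\begin{lem}\label{lem:growth}
We have $\int_{-\Omega}^\Omega\rho_*\le C\Omega^{3/2}$ for $\Omega\ge1$. For $\omega\in\R$ and $x\in[0,1]$,
\[
\rho(\omega)\le C(1+|\omega|)^{1/2},\qquad \psi(x,\omega)^2\rho(\omega)\le C(1+|\omega|)^{-1/2}.
\]
\end{lem}

\noindent\emph{Proof of Lemma \ref{lem:growth}.}
For $n\pi\le k\le(n+1)\pi$ we have $|\cos k|\ge\frac2\pi|k-k_n|$, so \eqref{Fe} gives $|\cF e_n(k^2)|\ge\sqrt2/(\pi^2(n+1))$. As $\int|\cF e_n|^2\rho_*=1$, it follows that
\[
\int_{n^2\pi^2}^{(n+1)^2\pi^2}\rho_*\le\frac{\pi^4}{2}(n+1)^2 .
\]
For $\omega\le0$ we have $\rho_*(\omega)\le\cosh^{-2}\sqrt{|\omega|}$. These two bounds give the first estimate.

For $\omega\ge1$ we deduce
\[
\rho(\omega)\le\frac{\|w\|_\infty}{\omega}\int_0^{\pi T\omega}\rho_*\le C\sqrt\omega,
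\]
while $\psi^2\le1/\omega$. For $\omega\le-1$ we have $\rho\le\cosh^{-2}\sqrt{|\omega|}$ and $\psi^2\le|\omega|^{-1}\sinh^2\sqrt{|\omega|}$. Both functions are bounded for $|\omega|\le1$. \hfill$\square$

\medskip\noindent{\sc Step 3. Regularity of the flat output.}
For a test function $\varphi$ write $\tilde\varphi(\omega)=\int\varphi(t)e^{-it\omega}dt$. By Lemma \ref{lem:growth}, the formulas
\[
\langle K_*,\varphi\rangle=\int\tilde\varphi\,\rho_*\,d\omega,\qquad
\langle K,\varphi\rangle=\int\tilde\varphi\,\rho\,d\omega
\]
define tempered distributions.

\begin{lem}\label{lem:K}
The distribution $K$ is a Gevrey function of order $s$ on every interval $[t_1,t_2]\subset(0,\infty)$.
\end{lem}

\noindent\emph{Proof of Lemma \ref{lem:K}.}
By the definition of $\rho$, we have $\langle K,\varphi\rangle=\int\langle K_*,\varphi(a\,\cdot)\rangle w(a)\,da$. For $\varphi\in C_c^\infty(0,\infty)$ and $r>0$,
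\[
\int\varphi(ar)w(a)\,da=\int\varphi(t)\,r^{-1}w(t/r)\,dt .
\]
Hence $K$ is smooth on $(0,\infty)$, with
\[
K^{(p)}(t)=\big\langle K_*,\ r\mapsto r^{-p-1}w^{(p)}(t/r)\big\rangle .
\]
For $t\in[t_1,t_2]$ these test functions are supported in $[t_1/(\pi T),t_2]$, where $K_*$ has some finite order $q$. Their $C^q$ norms are at most $C^{p+1}(p+q)!^s$. Since $(p+q)!\le2^{p+q}p!\,q!$, the lemma follows. \hfill$\square$

\medskip
Given $\theta_0\in L^2(0,1)$, define for $t>0$
\[
y(t)=\sum_{l\ge0}(-i)^ld_l\,K^{(l)}(t),\qquad d_l=\frac1{(2l+1)!}\int_0^1x^{2l+1}\theta_0(x)\,dx .
\]
On $[t_1,t_2]$, Lemma \ref{lem:K} gives
\[
\sum_l|d_lK^{(j+l)}|\le\|\theta_0\|\,C^{j+1}j!^s\sum_l\frac{C^l\,l!^s}{(2l+1)!}.
\]
The last sum is finite because $s<2$. So $y$ is Gevrey of order $s$ on $[t_1,t_2]$. Proposition 1 of \citet{MRR14} states that for such a $y$ the series
\begin{equation}\label{flat}
\sum_{j\ge0}\frac{x^{2j+1}}{(2j+1)!}(-i)^jy^{(j)}(t)
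\end{equation}
defines a Gevrey function of order $(s,s/2)$ on $[t_1,t_2]\times[0,1]$. Its proof shows that the series converges uniformly with all its derivatives.

We check that \eqref{flat} equals $\theta(t)=Z(t)\theta_0$. By \eqref{Z}, Lemma \ref{lem:growth} and Fubini's theorem, every $\varphi\in C_c^\infty(0,\infty)$ satisfies
\begin{equation}\label{test}
\int\varphi(t)\theta(t,x)\,dt=\int\tilde\varphi(\omega)\,\psi(x,\omega)\,\cF\theta_0(\omega)\,\rho(\omega)\,d\omega\qquad\text{for a.e. }x .
\end{equation}
Here
\[
\psi(x,\omega)\cF\theta_0(\omega)=\sum_{j,l}\frac{x^{2j+1}}{(2j+1)!}\,d_l\,(-\omega)^{j+l},
\]
and the sum of the moduli of the terms is at most $\|\theta_0\|e^{2\sqrt{|\omega|}}$.

Suppose that $\varphi$ is also Gevrey of order $s$. Then $|\tilde\varphi(\omega)|\le Ce^{-c|\omega|^{1/s}}$ with $1/s>1/2$, so we may integrate term by term. Since $\int\tilde\varphi\,(-\omega)^p\rho\,d\omega=(-i)^p\int\varphi K^{(p)}dt$, the function $\theta$ and the series \eqref{flat} have the same integral against $\varphi$. Both are continuous in $t>0$ with values in $L^2(0,1)$, and such $\varphi$ include approximate identities. Hence they coincide.

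This proves the Gevrey regularity of $\theta$ and of $u=\theta(\cdot,1)$. It also shows that $\theta$ solves \eqref{schro} classically for $t>0$, with flat output $\theta_x(t,0)=y(t)$.

\medskip\noindent{\sc Step 4. Integrability of the control.}
Both sides of \eqref{test} are now continuous in $x\in[0,1]$, so we may set $x=1$. Thus $u$ is the restriction to $t>0$ of the Fourier transform of $\psi(1,\cdot)\,\cF\theta_0\,\rho$. By Lemma \ref{lem:growth},
\[
\int(1+|\omega|)^{1/2}\,|\psi(1,\omega)\,\cF\theta_0\,\rho|^2\,d\omega\le C\int|\cF\theta_0|^2\rho\,d\omega=C\|\theta_0\|^2 .
\]
The embedding $H^{1/4}(\R)\subset L^4(\R)$ completes the proof of (c).
\end{proof}

\begin{rem}
The operator $H$ of a reservoir that absorbs in finite time is unbounded above and below. Otherwise $\langle Z(t)f,f\rangle$ would be the boundary value of a bounded holomorphic function in a half-plane, and for $f\neq0$ it could not vanish on an interval. This is the argument of \citet{Heg}. In particular, adding a real potential bounded from below to the half-line of \citet{MRR14} cannot give extinction.
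\end{rem}

\section{Passive control of the beam equation}

Consider the beam hinged at the origin,
\[
\eta_{tt}+\eta_{xxxx}=0\quad(0<x<1),\qquad \eta(t,0)=\eta_{xx}(t,0)=0 .
\]
\citet{MRR14} steer it to rest in any time with the two controls $u_1=\eta(\cdot,1)$ and $u_2=\eta_{xx}(\cdot,1)$. Without a passivity constraint, $u_2$ alone also suffices in any time \citep[Theorem 6.16]{Kom}. We show that for passive devices the second actuator shortens the minimal time.

Take as state $(p,q)=(\eta_t,\eta_{xx})\in L^2(0,1)^2$. Its squared norm is twice the energy, and it vanishes when the beam is straight and at rest. The equation reads
\[
i\partial_t(p,q)=A(p,q),\qquad A(p,q)=(-iq'',ip'').
\]
Let $D$ be the space of pairs in $H^2(0,1)^2$ with $p(0)=q(0)=p(1)=p'(1)=0$. The operator $A$ is symmetric on $D$. We consider three restrictions of it:
\begin{itemize}
\item $S_{FM}$, on the pairs of $D$ with $q(1)=q'(1)=0$;
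\item $S_F$, on the pairs of $D$ with $q'(1)=0$;
\item $S_M$, on the pairs of $D$ with $q(1)=0$.
\end{itemize}
Integration by parts in \eqref{weak} shows what each one imposes at $x=1$. The operator $S_{FM}$ imposes nothing, so the device may apply both a force and a moment. The operator $S_F$ imposes $\eta_{tx}(t,1)=0$: the slope is locked and the device applies a force. The operator $S_M$ imposes $\eta_t(t,1)=0$: the end is pinned and the device applies a moment.

\begin{thm}\label{thm:beam}
We have
\[
T_*(S_{FM})=\frac1\pi,\qquad T_*(S_F)=\frac4\pi,\qquad T_*(S_M)>\frac{32}{25\pi},
\]
and the first two infima are attained.

For $T>1/\pi$ and $s\in(1,2)$, the operator $S_{FM}$ has a reservoir that absorbs in time $T$, keeps real data real, and gives the following regularity for all data of finite energy. The functions $\eta_t$ and $\eta_{xx}$ are Gevrey of order $(s,s/2)$ on $[\varepsilon,T]\times[0,1]$ for all $\varepsilon\in(0,T)$, and $(u_1,u_2)\in W^{1,4}(0,T)\times L^4(0,T)$.
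\end{thm}

\begin{proof}
Use the unitary change of variables $\theta^\pm=(p\pm iq)/\sqrt2$. It turns $A$ into $(-\partial_x^2)\oplus\partial_x^2$, and $S_{FM}$ into $S\oplus(-S)$ with $S$ as in \eqref{S}. Restriction to the first summand gives $T_*(S_{FM})\ge1/\pi$.

If $(\cH,H,J)$ is a reservoir for $S$, then $(\cH,-H,J)$ is one for $-S$. Their direct sum has evolution $Z(t)\oplus Z(-t)$, so Theorem \ref{thm:main}(a) shows that $1/\pi$ is attained. For the reservoir of Theorem \ref{thm:main}(c), formula \eqref{Z} gives $Z(-t)\bar f=\overline{Z(t)f}$. The reality condition $\theta^-=\overline{\theta^+}$ is therefore preserved, and both components have the regularity stated in that theorem. It remains to note that $u_1'=p(\cdot,1)$ and $u_2=q(\cdot,1)$.

In the new variables, $D(S_F)$ is defined by
\[
\theta^\pm(0)=\theta^\pm_x(1)=0,\qquad \theta^+(1)+\theta^-(1)=0 .
\]
So $S_F$ has the form of Proposition \ref{prop:lattice}, for the basis $(e_n,0)$, $(0,e_n)$ and the frequencies $\pm\lambda_n$. These frequencies are odd multiples of $\pi^2/4$, and they include the neighbours $\pm\pi^2/4$. After relabelling, the proposition applies with $2\pi/T_0=\pi^2/2$, that is $T_0=4/\pi$.

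For $S_M$, let $\beta\in(\pi,5\pi/4)$ solve $\tan\beta=\tanh\beta$, and put
\[
p_\beta(x)=\frac{\sin\beta x}{\sin\beta}-\frac{\sinh\beta x}{\sinh\beta}.
\]
The pairs $(0,x)$ and $(p_\beta,i\beta^{-2}p_\beta'')$ belong to $D$. They are eigenvectors of $A$ for the eigenvalues $0$ and $\beta^2$, hence orthogonal. Some unit linear combination $f$ of them satisfies $q(1)=0$. Then $f\in D(S_M)$ and $\|(S_M-\beta^2/2)f\|=\beta^2/2$. Proposition \ref{prop:lower}(i) gives $T_*(S_M)\ge2\pi/\beta^2>32/(25\pi)$.
\end{proof}

\section{Passive control in a ball}

For an open set $\Omega\subset\R^3$, let $S_\Omega=-\Delta$ with domain $C_c^\infty(\Omega)$ in $L^2(\Omega)$. A reservoir is now an arbitrary time-independent Hamiltonian which acts as the free one inside $\Omega$.

\begin{thm}\label{thm:ball}
If $B\subset\R^3$ is a ball of radius $R$, then $T_*(S_B)=R^2/\pi$, and the infimum is attained. If $\Omega\subset\R^3$ contains a ball of radius $R_1$ and lies in a ball of radius $R_2$, then
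\[
R_1^2/\pi\le T_*(S_\Omega)\le R_2^2/\pi .
\]
\end{thm}

\begin{proof}
The second statement follows from the first by restriction of reservoirs. By translation and scaling, we may assume that $B$ is the unit ball. Let $X_d$ be the space of radial $L^2$ functions on the unit ball of $\R^d$. Let $L_d$ be $-\Delta$ acting on the smooth compactly supported elements of $X_d$.

\medskip\noindent{\sc Step 1. Radial functions.}
The map $f\mapsto f(|x|)/(\sqrt{4\pi}\,|x|)$ is unitary from $L^2(0,1)$ onto $X_3$, and it carries $-d^2/dx^2$ to $-\Delta$. The image of $(e_0-e_1)/\sqrt2$ is smooth on $\bar B$ and vanishes with its gradient on $\partial B$. It therefore lies in $H^2_0(B)$, the domain of the closure of $S_B$. Proposition \ref{prop:lower}(i), with $\sigma=\pi^2$, gives $T_*(S_B)\ge1/\pi$.

The inverse map sends $D(L_3)$ into the domain \eqref{S}. By Theorem \ref{thm:main}(a) and restriction, $L_3$ has a reservoir $(\cH,H,J)$ that absorbs in time $1/\pi$. Call its evolution $Z$.

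\medskip\noindent{\sc Step 2. Raising the dimension.}
Let $d>3$ and write $x=(x',x'')\in\R^3\times\R^{d-3}$. An element of $X_d$ is radial in $x'$ and supported in $|x'|\le1$. Hence $X_d\subset X_3\otimes L^2(\R^{d-3})$. Let $J_d$ be the restriction of $J\otimes I$ to $X_d$, and define $H_d$ by
\[
e^{-itH_d}=e^{-itH}\otimes e^{it\Delta_{x''}} .
\]
For $F\in D(L_d)$, the vector $J_dF$ lies in the domains of both $H\otimes I$ and $I\otimes\Delta_{x''}$. So it lies in $D(H_d)$, and
\[
H_dJ_dF=(J\otimes I)(-\Delta_{x'}F-\Delta_{x''}F)=J_dL_dF .
\]
We obtain a reservoir for $L_d$. Its evolution is the compression of $Z(t)\otimes e^{it\Delta_{x''}}$ to $X_d$, so it absorbs in time $1/\pi$.

\medskip\noindent{\sc Step 3. Spherical harmonics.}
Let $Y_{\ell,m}$ be homogeneous harmonic polynomials of degree $\ell$ forming an orthonormal basis of $L^2(\mathbb S^2)$. Expand $\phi\in L^2(B)$ as $\sum Y_{\ell,m}(x)h_{\ell,m}(|x|)$, where
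\[
h_{\ell,m}(r)=r^{-\ell}\int_{\mathbb S^2}\phi(r\nu)\overline{Y_{\ell,m}(\nu)}\,d\nu .
\]
If $\phi\in C_c^\infty(B)$, the integral has the parity of $\ell$ in $r$ and vanishes to order $\ell$ at $0$. So $h_{\ell,m}$ is smooth, even and compactly supported in $(-1,1)$. Moreover
\[
\|Y_{\ell,m}h\|^2=\int_0^1|h|^2r^{2\ell+2}dr,\qquad
\Delta(Y_{\ell,m}h)=Y_{\ell,m}\Big(h''+\frac{2\ell+2}{r}h'\Big).
\]
Up to a normalizing constant, each component is thus identified with $X_{2\ell+3}$. Under this identification, the components of $\phi\in C_c^\infty(B)$ lie in $D(L_{2\ell+3})$, and $S_B$ acts on them as $L_{2\ell+3}$. The direct sum of the reservoirs of Steps 1 and 2 is a reservoir for $S_B$ that absorbs in time $1/\pi$.
\end{proof}

\section{The optimal boundary condition}

We finish by computing the function $m$ in \eqref{bc} for the evolution $Z_*$. Let $g=J\theta_0$ with $J$ as in \eqref{J}, and let $a_n(t)=\langle Z_*(t)\theta_0,e_n\rangle$. For $t\ge0$,
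\[
a_n(t)=\sqrt\pi\,e^{-i\lambda_nt}\int_t^\infty g(r)e^{i\lambda_nr}dr,
\qquad\text{so}\qquad a_n'=-i\lambda_na_n-\sqrt\pi\,g .
\]
Let $A_n(z)$ and $\Gamma(z)$ be the integrals of $a_n$ and $g$ against $e^{izt}$ over $(0,\infty)$. Then
\[
(\lambda_n-z)A_n=-ia_n(0)+i\sqrt\pi\,\Gamma,\qquad
\Gamma=\sqrt\pi\,\big(1-e^{i(z-\lambda_0)/\pi}\big)\sum_n\frac{-ia_n(0)}{\lambda_n-z}.
\]
By \eqref{weak}, we have $-\Theta_{xx}=z\Theta-i\theta_0$ and $\Theta(z,0)=0$. Testing this equation against $e_n$ and comparing with the first identity gives $\sqrt2\,\Theta_x(z,1)=i\sqrt\pi\,\Gamma$. Also
\[
\Theta(z,1)=\sqrt2\sum_nA_n,\qquad \sum_n\frac{2}{\lambda_n-z}=\frac{\tan\sqrt z}{\sqrt z}.
\]
Eliminating the initial data, we obtain \eqref{bc} with
\[
-\frac1{m(z)}=\frac i\pi-\frac1\pi\cot\Big(\frac z{2\pi}-\frac\pi8\Big)-\frac{\tan\sqrt z}{\sqrt z}
=\frac i\pi+\sum_{j\in\mathbb Z\setminus\{0,1,3,6,10,\dots\}}\frac{2}{\pi^2/4+2\pi^2j-z},
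\]
where the series is summed symmetrically in $j$.

The fastest passive absorber therefore consists of one damper and a family of undamped resonators. The resonators are tuned to the frequencies of the progression $\pi^2/4+2\pi^2\mathbb Z$ that are missing from the spectrum $\{\lambda_n\}$ of the interval.

\end{document}
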